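\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\theoremstyle{remark}
\newtheorem{Rq}{Remark}

\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Cutoff for some space-time max-stable Markov chains\\ on a stirred sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koch and Robert proved the geometric ergodicity of a max-stable Markov chain in which von Mises--Fisher storms of concentration $\kappa$ decay by a factor $e^{-\nu}$ at each step and are carried by a rigid rotation of the sphere. We ask whether this motion affects the time needed to reach equilibrium. We replace the rotation by an area-preserving homeomorphism, keep this map, $\nu$ and the initial state fixed, and let $\kappa\to\infty$. A rigid rotation gives a total variation cutoff at time $(2\nu)^{-1}\log\kappa$, with an explicit Gaussian profile, and no other map is faster by more than a bounded number of steps. Every real-analytic diffeomorphism without an isometric iterate doubles this time to leading order. Those with positive metric entropy are the slowest of all maps, again up to a bounded number of steps. If the parallels rotate by an angle which is a continuous non-constant function of the latitude, cutoff still occurs. The time is then multiplied by the box dimension of the set where shear takes place, whenever this dimension exists, and every factor between $1$ and $2$ is obtained.
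\end{abstract}

\section{Introduction}

Max-stable processes describe spatial extremes as the upper envelope of a Poisson family of storms. In the space-time models of \citet{EKR}, these storms move and weaken as they age. One such model is a Markov chain whose states are positive continuous functions on the unit sphere. Its storms have a von Mises--Fisher shape with concentration $\kappa$, are multiplied by $a=e^{-\nu}<1$ at each step, and follow a rigid rotation. \citet{KR} showed that this chain is geometrically ergodic. Their drift and minorisation constants do not involve the rotation, and the minorisation constant is exponentially small in $\kappa$. Their result therefore does not tell whether the motion matters, nor how long convergence really takes when storms are small compared with the sphere. Closely related are the classification of real-valued stationary max-stable Markov chains by \citet{DEM14} and the functional inequalities of \citet{CD} for a finite-dimensional semigroup without motion. We know of no earlier cutoff result for a max-stable chain.

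\citet{KR} motivate the sphere by the shape of planets and stars, whose fluid envelopes seldom rotate rigidly. We therefore let the storms be carried by an area-preserving homeomorphism $T$, and study the total variation mixing time $\tmix$ as $\kappa\to\infty$. For fixed $T$, $a$, initial state and precision, we obtain the following values.
\begin{center}
\begin{tabular}{p{0.54\textwidth}l}
\hline
Motion $T$ & $\nu\,\tmix$\\
\hline
Rigid rotation & $\frac12\log\kappa+O(1)$\\
Differential rotation whose shear is carried by a non-empty set of box dimension $s$ & $(\frac s2+o(1))\log\kappa$\\
$C^2$ differential rotation with non-zero shear almost everywhere & $\log\kappa+\log\log\log\kappa+O(1)$\\
Real-analytic diffeomorphism with positive metric entropy & $\log\kappa+\log\log\kappa+O(1)$\\
\hline
\end{tabular}
\end{center}
The first and last lines are lower and upper bounds for every $T$. Our main theorem locates the cutoff, uniformly over all initial states, for all continuous differential rotations and all real-analytic diffeomorphisms. We also find the limiting profile in the first and third lines, and in the fourth when $a$ is small enough.

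The mechanism is the following. At time $n$, the storms of age at least $n$ are still missing, and they make up a fraction $a^n$ of the equilibrium population. Under a rigid rotation, about $\kappa$ storms are visible and old ones look like young ones. The deficit is then noticed only as long as $a^n\kappa$ exceeds the natural fluctuation $\sqrt\kappa$. A shear records the age of each storm in its shape, so that a single old storm is enough to recognise equilibrium.

Deterministic moves are better known for accelerating Markov chains; see \citet{ChD}, \citet{BP} and \citet{ILN}. Here they have the opposite effect. One difference from those works is that our invariant distribution depends on $T$, although its one-dimensional margins do not. The rigid case resembles the cutoff for independent samples in \citet{BLY}. Our proofs use the extremal functions of \citet{DEM12,DEM13}, a gamma identity of the kind studied by \citet{MZ}, and a tessellation investigated by \citet{DK} and \citet{GKT}. The main new ingredient is the identification of ages, which in many cases turns the natural coupling inequality into an equality.

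Section~\ref{Sec_Model} introduces the chains. Section~\ref{Sec_Cutoff} contains bounds valid for every motion and the main theorem. The profiles are computed in Section~\ref{Sec_Profiles}, and Section~\ref{Sec_Conclusion} concludes. We write $|\cdot|$ for the Euclidean norm, which we also use to measure distances on the unit sphere $\Sp$, and $B(x,r)=\{y\in\Sp:|y-x|<r\}$. The area measure is $\lambda$, so that $\lambda(B(x,r))=\pi r^2$ for $r\le2$. The total variation distance takes values in $[0,1]$. We assume $\kappa\ge3$ and set $\delta=\kappa^{-1/2}$. Unless otherwise indicated, limits are taken as $\kappa\to\infty$, and $c,C$ are positive constants which depend only on $a$ and $T$ and may change between occurrences.

\section{The rotating max-stable chain and its stirred versions}
\label{Sec_Model}

For $x,\mu\in\Sp$, the von Mises--Fisher density can be written
\[
f(x;\mu)=\frac{\kappa\, e^{\kappa\mu\cdot x}}{4\pi\sinh\kappa}=c_\kappa e^{-\kappa|x-\mu|^2/2},
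\qquad c_\kappa=\frac{\kappa}{2\pi(1-e^{-2\kappa})}.
\]
If $\mu$ has density $f(x;\cdot)$, then $\kappa|x-\mu|^2/2$ is a standard exponential variable conditioned to be at most $2\kappa$. In particular,
\begin{equation}
\label{Eq_Tail}
\int_{|x-\mu|\ge r}f(x;\mu)\,\lambda(\dd\mu)\le e^{-\kappa r^2/2},
\qquad \int\kappa|x-\mu|^2f(x;\mu)\,\lambda(\dd\mu)\le2 .
\end{equation}
Let $Z(x)=\max_iU_if(x;\mu_i)$, where the $(U_i,\mu_i)$ form a Poisson process on $(0,\infty)\times\Sp$ with intensity $u^{-2}\dd u\,\lambda(\dd\mu)$. Let $Z_1,Z_2,\dots$ be independent copies of $Z$, and let $\mathcal C$ be the space of continuous functions from $\Sp$ to $(0,\infty)$.

\begin{Def}
Let $a=e^{-\nu}\in(0,1)$ and let $T$ be a homeomorphism of $\Sp$ preserving $\lambda$. The chain stirred by $T$ and started at $h\in\mathcal C$ is given by $X_0=h$ and
\begin{equation}
\label{Eq_Chain}
X_n(x)=\max\{aX_{n-1}(Tx),(1-a)Z_n(x)\},\qquad n\ge1,\ x\in\Sp .
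\end{equation}
\end{Def}

The chain of \citet{KR} corresponds to a rotation $T$. Writing $R_\theta$ for the rotation of angle $\theta$ about the third axis, we call $T$ a \emph{differential rotation} if $Tx=R_{\omega(x_3)}x$ for a continuous function $\omega:[-1,1]\to\R$.

Put $w_j=(1-a)a^j$ and consider a Poisson process of \emph{storms} $(u,\mu,j)$ on $(0,\infty)\times\Sp\times\{0,1,\dots\}$ with intensity $w_ju^{-2}\dd u\,\lambda(\dd\mu)$. Such a storm has magnitude $u$, centre $\mu$, age $j$ and \emph{shape} $x\mapsto uf(T^jx;\mu)$. For $1\le n\le\infty$, let $Y_n$ be the pointwise maximum of the shapes of the storms of age less than $n$, and let $W_n=1/Y_n$. Almost surely (a.s.), only finitely many shapes reach the positive level $\inf Y_1$, so that each $Y_n$ is a finite maximum. Iterating \eqref{Eq_Chain} gives the equality in distribution
\begin{equation}
\label{Eq_Iterate}
X_n\overset{d}{=}\max\{a^nh\circ T^n,Y_n\}.
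\end{equation}
The right-hand side a.s.\ equals $Y_\infty$ for large $n$. Hence the law $\pi_\star$ of $Y_\infty$, which is invariant, is the only invariant distribution. It is max-stable with standard Fr\'echet margins. Denoting laws by $\mathcal L$, we define
\[
d_n(h)=\|\mathcal L(X_n)-\pi_\star\|_{TV},\qquad D_n=\|\mathcal L(Y_n)-\pi_\star\|_{TV},
\]
and $\tmix(h,\varepsilon)=\min\{n:d_n(h)\le\varepsilon\}$. Since $Y_n$ has the law at time $n$ of the chain started at the zero function, both $d_n(h)$ and $D_n$ are non-increasing in $n$. There is \emph{cutoff} if $\tmix(h,\varepsilon)/\tmix(h,1-\varepsilon)\to1$ for every $\varepsilon\in(0,1)$.

The next definition describes where the age of a storm can be read from its shape.

\begin{Def}
The fault set $F$ of $T$ is the complement of the set of points $x$ such that $T^j=O\,T^k$ in a neighbourhood of $x$, for some $j\ne k$ in $\mathbb Z$ and some orthogonal matrix $O$. We denote by $M_\kappa$ the largest number of points of $F$ at mutual distances at least $\delta$.
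\end{Def}

The set $F$ is closed and $TF=F$. If it has box dimension $s$, then $M_\kappa=\kappa^{s/2+o(1)}$.

\begin{Rq}
\label{Rq_Fault}
If $T$ is a real-analytic diffeomorphism, analytic continuation leaves two possibilities. Either $T^p$ is orthogonal for some $p\ge1$ and $F=\emptyset$, or $F=\Sp$.

If $T$ is a differential rotation, then $x\notin F$ if and only if $\omega$ is constant near $x_3$. Sufficiency is clear. Conversely, if $x\notin F$, then $T^m=O$ on a cap $B$ centred at some $T^kx$, with $m\ne0$. An arc of a parallel of height $z\notin\{-1,0,1\}$ spans $\R^3$, so $R_{m\omega(z)}=O$ for all such heights met by $B$. By continuity, $\omega$ is constant near $x_3$.
\end{Rq}

\section{Ages of storms and cutoff}
\label{Sec_Cutoff}

An old storm is most easily seen where the young ones are low. We therefore begin with estimates on the large values of $W_n$. The argument for (ii) and (iii) adapts the proof of Theorem~2.2 in \citet{DEM12}.

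\begin{Lem}
\label{Lem_W}
Let $1\le n\le\infty$, $t>0$ and $\eta\in(0,1/2]$. The constants indexed by $\eta$ depend only on $\eta$, $a$ and $T$.
\begin{enumerate}
\item[(i)] Each $W_n(x)$ is exponential with rate $1-a^n$, and
\[
\Prob(W_n(x)>t,\,W_n(y)>t)\le e^{t\chi(x,y)}\,\Prob(W_n(x)>t)\,\Prob(W_n(y)>t),
\]
where $\chi(x,y)=\sum_{j\ge0}w_j\chi_0(T^jx,T^jy)$ and $\chi_0(x,y)=\min\{1,2e^{-\kappa|x-y|^2/8}\}$.
\item[(ii)] We have $\Prob(\|W_n\|_\infty>t)\le C\kappa e^{-ct}$, and hence $\E\|W_n\|_\infty\le C\log\kappa$.
\item[(iii)] If $T$ is Lipschitz, $n\ge n_\eta$ and $A\subset\Sp$ has diameter at most $\delta$, then
\[
\Prob(\sup\nolimits_AW_n>t)\le C_\eta e^{-(1-\eta)t}.
\]
\item[(iv)] If $T^{-1}$ is Lipschitz, $\sigma\ge\sigma_\eta$ and $A\subset\Sp$ is a compact connected set of diameter at least $\sigma\delta$, then
\[
\Prob(\sup\nolimits_AW_n>(1-\eta)\log\sigma)\ge1-\eta .
\]
\end{enumerate}
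\end{Lem}

\begin{proof}
(i) The Poisson void probabilities give the marginal law. They also give the joint formula, with equality, if $\chi(x,y)$ is replaced by $\sum_{j<n}w_j\int\min\{f(T^jx;\mu),f(T^jy;\mu)\}\,\lambda(\dd\mu)$. Every $\mu$ is at distance at least $|T^jx-T^jy|/2$ from one of $T^jx$ and $T^jy$. By \eqref{Eq_Tail}, the integral is thus at most $\chi_0(T^jx,T^jy)$.

(ii) and (iii) If $|y-x|\le s\delta$, then $f(y;\mu)\ge f(x;\mu)\exp(-s\sqrt\kappa|x-\mu|-s^2/2)$. Jensen's inequality and \eqref{Eq_Tail} show that, for $A$ of diameter at most $s\delta$,
\[
\int\inf_{y\in A}f(y;\mu)\,\lambda(\dd\mu)\ge q(s):=\exp(-\sqrt2s-s^2/2).
\]
If $\sup_AW_n>t$, no storm of age less than $n$ exceeds $1/t$ on the whole of $A$. Therefore
\[
\Prob(\sup\nolimits_AW_n>t)\le\exp\Big(-t\sum_{j<n}w_j\int\inf_{y\in T^jA}f(y;\mu)\,\lambda(\dd\mu)\Big).
\]
For (ii), cover $\Sp$ by $C\kappa$ sets of diameter at most $\delta$ and keep only the term $j=0$. For (iii), choose $n_\eta$ with $a^{n_\eta}\le\eta/2$, a common Lipschitz constant $L$ of the maps $T^j$, $0\le j<n_\eta$, and $s>0$ with $q(Ls)\ge1-\eta/2$. Then cover $A$ by $C_\eta$ sets of diameter at most $s\delta$.

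(iv) The distance to a suitable point of $A$ takes on $A$ every value in $[0,\sigma\delta]$. So $A$ contains $\lfloor\sigma^{1-\eta/2}\rfloor$ points at mutual distances at least $\sigma^{\eta/2}\delta$. Let $L\ge2$ be a Lipschitz constant of $T^{-1}$ and $j_0=\eta\log\sigma/(4\log L)$. For $j\le j_0$, the images of these points under $T^j$ are at mutual distances at least $\sigma^{\eta/4}\delta$. For any two of the points, it follows that
\[
\chi\le\bar\chi:=2\exp(-\sigma^{\eta/2}/8)+a^{j_0},
\]
and $\bar\chi\log\sigma\to0$ as $\sigma\to\infty$. Let $I$ count the points at which $W_n>(1-\eta)\log\sigma$. By (i), $\E I\ge\sigma^{\eta/2}/2$ and $\E I^2\le\E I+e^{\bar\chi\log\sigma}(\E I)^2$. Thus $\Prob(I>0)\ge(\E I)^2/\E I^2\to1$ as $\sigma\to\infty$, uniformly in $\kappa$, $n$ and $A$.
\end{proof}

For a closed set $A\subset\Sp$ and $1\le n<\infty$, let
\[
\Lambda_n(A)=\sum_{j\ge n}w_j\int\max_{x\in A}\{f(T^jx;\mu)W_n(x)\}\,\lambda(\dd\mu),
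\]
with $\Lambda_n(\emptyset)=0$. The following result requires no regularity of $T$. Its first statement is an exact formula when $F=\Sp$.

\begin{Th}
\label{Th_General}
For every area-preserving homeomorphism $T$, every $n\ge1$ and every $h\in\mathcal C$,
\begin{gather}
1-\E e^{-\Lambda_n(F)}\le D_n\le1-\E e^{-\Lambda_n(\Sp)},\label{Eq_Sandwich}\\
1-\frac{C}{a^n(\sqrt\kappa+M_\kappa)}\le D_n\le Ca^n\kappa\log\kappa,\label{Eq_Universal}\\
|d_n(h)-D_n|\le Ca^n\|h\|_\infty\log\kappa,\qquad d_n(h)\ge\exp\Big(-\frac1{a^n\|h\|_\infty}\Big).\label{Eq_Initial}
\end{gather}
\end{Th}

\begin{proof}
Call a storm young if its age is less than $n$, and old otherwise. The \emph{score} on $A$ of an old storm with shape $g$ is $\max_A(gW_n)$. Given the young storms, the scores form a Poisson process on $(0,\infty)$ with intensity $\Lambda_n(A)s^{-2}\dd s$. If no score on $\Sp$ exceeds $1$, then $Y_\infty=Y_n$. This proves the upper bound in \eqref{Eq_Sandwich}.

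\step{Step 1: the lower bound in \eqref{Eq_Sandwich}.}
Assume $F\ne\emptyset$ and let $\mathcal B$ be a countable base of open caps. For $B\in\mathcal B$ meeting $F$ and $j\ne k$, consider the vectors $\mu\in\R^3$ such that $\mu\cdot T^jx$ is an affine function of $T^kx$ for $x\in B$. They form a linear subspace, which we claim is proper.

Otherwise $T^j=QT^k+b$ on $B$, for some matrix $Q\ne0$ and some $b\in\R^3$. Then $|Qy+b|^2=1$ on an open subset of $\Sp$, and hence on all of $\Sp$ by analyticity. Comparing $y$ and $-y$ gives $b\cdot Qy=0$ and $|Qy|^2=1-|b|^2$. So $Q$ is invertible, $b=0$ and $Q$ is orthogonal, which contradicts $B\cap F\ne\emptyset$.

The union of these countably many subspaces meets $\Sp$ in a set $E_0$ of zero area. Let $\mathcal A\subset\mathcal C$ consist of the functions which agree, on some $B\in\mathcal B$ meeting $F$, with the shape of some triple $(u,\mu,j)$ such that $j\ge n$ and $\mu\notin E_0$. The functions $1,y_1,y_2,y_3$ are linearly independent on every non-empty open subset of $\Sp$. Consequently,
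\begin{equation}
\label{Eq_Unique}
\text{the age of a shape and its restriction to any cap determine }(u,\mu).
\end{equation}
A continuous injection on a $\sigma$-compact metric space sends Borel sets to Borel sets, so $\mathcal A$ is Borel.

Suppose that some score on $F$ exceeds $1$. The largest score a.s.\ belongs to a single storm, whose centre is not in $E_0$. At a point of $F$ where this score is attained, that storm is strictly above all others. As only finitely many storms matter, it agrees with $Y_\infty$ near this point. Hence
\[
\Prob(Y_\infty\in\mathcal A)\ge1-\E e^{-\Lambda_n(F)}.
\]

It remains to show that $\Prob(Y_n\in\mathcal A)=0$. Suppose that $Y_n$ agrees on $B$ with the shape $g$ of $(u,\mu,j)$, as in the definition of $\mathcal A$. Write $Y_n$ as the maximum of finitely many young shapes $g_i$. The closed sets $\{g_i=g\}$ cover $B$, so the union of their interiors is dense in $B$. If only one of these interiors met $B$, we would have $g_i=g$ throughout $B$, and taking logarithms would give $\mu\in E_0$. Thus two distinct young storms agree with $g$, on caps $B_1$ and $B_2$ of $\mathcal B$ respectively. By \eqref{Eq_Unique}, the first storm, $B_1$ and $j$ determine $g$. In turn $g$, $B_2$ and the age of the second storm determine the second storm. The latter therefore lies in a countable set which depends only on the first storm. The intensity has no atoms, so the multivariate Mecke formula \citep[Theorem~4.4]{LP} shows that a.s.\ no such pair exists.

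\step{Step 2: proof of \eqref{Eq_Universal}.}
The upper bound follows from Lemma~\ref{Lem_W}(ii), since $D_n\le\E\Lambda_n(\Sp)\le4\pi c_\kappa a^n\E\|W_n\|_\infty$.

For the lower bound, we first use the area on which the field is below $1$. By Lemma~\ref{Lem_W}(i), the means of $\lambda\{W_n>1\}$ and $\lambda\{W_\infty>1\}$ differ by at least $4\pi a^n/e$. Since $T$ preserves $\lambda$, both variances are at most
\[
\iint(e^\chi-1)\,\dd\lambda\,\dd\lambda\le2\iint\chi\,\dd\lambda\,\dd\lambda=2\iint\chi_0\,\dd\lambda\,\dd\lambda\le C/\kappa .
\]
Chebyshev's inequality yields $1-D_n\le\min\{1,C/(a^{2n}\kappa)\}\le C/(a^n\sqrt\kappa)$.

Next, if $F\neq\emptyset$, take $y_1,\dots,y_{M_\kappa}\in F$ at mutual distances at least $\delta$. The caps $B(y_i,\delta/2)$ are disjoint and $T^{-j}y_i\in F$. With $c_0=1-e^{-1/8}$, \eqref{Eq_Tail} gives
\[
\Lambda_n(F)\ge c_0\sum_{j\ge n}\sum_{i=1}^{M_\kappa}w_jW_n(T^{-j}y_i).
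\]
The right-hand side is $c_0a^nM_\kappa$ times a convex combination of exponential variables with rate at most $1$. By Jensen's inequality and \eqref{Eq_Sandwich}, $1-D_n\le(1+c_0a^nM_\kappa)^{-1}$. The two estimates together give \eqref{Eq_Universal}.

\step{Step 3: proof of \eqref{Eq_Initial}.}
The right-hand side of \eqref{Eq_Iterate} differs from $Y_n$ only if $a^n\|h\|_\infty\|W_n\|_\infty>1$. Markov's inequality gives the first bound. At a point $x$ where $h\circ T^n$ is maximal, $X_n(x)\ge a^n\|h\|_\infty$, whereas $Y_\infty(x)$ is standard Fr\'echet. This gives the second bound.
\end{proof}

We can now state the main result. By Remark~\ref{Rq_Fault}, it covers every real-analytic area-preserving diffeomorphism.

\begin{Th}[Cutoff]
\label{Th_Cutoff}
Assume that $T$ is a differential rotation, or that $T^p$ is orthogonal for some $p\ge1$, or that $F$ has positive area. For every $\varepsilon\in(0,1)$ there exists $\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and all $h\in\mathcal C$,
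\[
\Big|\tmix(h,\varepsilon)-\frac1\nu\log\big(\|h\|_\infty+\sqrt\kappa+M_\kappa\big)\Big|\le\frac3\nu\log\log\kappa+1 .
\]
\end{Th}

\begin{proof}
The main task is to show that, for large $\kappa$ and all $n\ge1$,
\begin{equation}
\label{Eq_Upper}
D_n\le Ca^n(\sqrt\kappa+M_\kappa)\log^2\kappa+C/\kappa .
\end{equation}
The set $F$ is covered by $M_\kappa$ caps of radius $\delta$. If it has positive area, then $M_\kappa\ge c\kappa$ and \eqref{Eq_Upper} follows from \eqref{Eq_Universal}.

In the other two cases we compare Poisson processes. Consider two of them with proportional intensities, of total masses $m$ and $(1-a^n)m$. Their Hellinger affinity is $\exp(-m(1-\sqrt{1-a^n})^2/2)\ge\exp(-ma^{2n}/2)$. Their total variation distance is therefore at most
\begin{equation}
\label{Eq_Poisson}
\big(1-e^{-ma^{2n}}\big)^{1/2}\le a^n\sqrt m .
\end{equation}

\step{Step 1: truncation.}
By Lemma~\ref{Lem_W}(ii), we can choose $t_0=C\log\kappa$ such that, with probability at least $1-C/\kappa$, we have $Y_1\ge1/t_0$ everywhere and all magnitudes are at most $\kappa$. Put $u_0=1/(c_\kappa t_0)$ and $r=\delta\sqrt{6\log\kappa}$. A storm of magnitude less than $u_0$ is everywhere below $1/t_0$. For large $\kappa$, a storm of magnitude at most $\kappa$ is below $1/t_0$ wherever $|T^jx-\mu|\ge r$. On the above event, none of the $Y_n$, $1\le n\le\infty$, is thus changed if we discard the storms with $u<u_0$. Nor are they changed if we also multiply each shape by the indicator of $\{|T^jx-\mu|<r\}$. These operations cost at most $C/\kappa$ in total variation; to compare the possibly discontinuous fields, we restrict them to a countable dense set. The mean number of remaining storms is $4\pi/u_0\le C\kappa\log\kappa$.

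\step{Step 2: the case where $T^p$ is orthogonal.}
For $0\le i<p$, the storm $(u,\mu,kp+i)$ has the same shape as $(u,T^{-kp}\mu,i)$. Make this replacement. If $p$ divides $n$, the Poisson processes which then generate $Y_n$ and $Y_\infty$ have proportional intensities, with ratio $1-a^n$. Step~1 and \eqref{Eq_Poisson} give $D_n\le Ca^n\sqrt{\kappa\log\kappa}+C/\kappa$. Since $D_n$ is non-increasing and at most $1$, this extends to all $n$ with a larger constant.

\step{Step 3: differential rotations.}
Let $G=\{\mu:B(\mu,r)\cap F=\emptyset\}$. This set is a union of parallels, so $TG=G$. For $\mu\in G$, the function $x\mapsto\omega(x_3)$ is constant on the connected set $B(\mu,r)$, by Remark~\ref{Rq_Fault}. Hence $T^{-j}$ acts on this cap as a rigid rotation, and the truncated shape of $(u,\mu,j)$ equals that of $(u,T^{-j}\mu,0)$. Make this replacement for the storms centred in $G$. As $T$ preserves $\lambda$, those of original age less than $n$ form a Poisson process on $[u_0,\infty)\times G$ with intensity $(1-a^n)u^{-2}\dd u\,\lambda(\dd\mu)$. By \eqref{Eq_Poisson}, its distance to the corresponding process for $n=\infty$ is at most $Ca^n\sqrt{\kappa\log\kappa}$.

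The storms centred outside $G$ are independent of the previous ones. The probability that one of them has age at least $n$ and magnitude at least $u_0$ is at most
\[
a^n\lambda(\Sp\setminus G)/u_0\le a^nM_\kappa\pi(r+\delta)^2c_\kappa t_0\le Ca^nM_\kappa\log^2\kappa .
\]
Adding these two bounds to the cost of truncation proves \eqref{Eq_Upper}.

\step{Step 4: conclusion.}
Let $K=\|h\|_\infty+\sqrt\kappa+M_\kappa$. If $a^nK\le(\log\kappa)^{-3}$, then \eqref{Eq_Initial} and \eqref{Eq_Upper} give $d_n(h)\le C/\log\kappa$.

Suppose now that $a^nK\ge\log^3\kappa$. If $\|h\|_\infty\ge K/\log^2\kappa$, then $d_n(h)\ge\exp(-1/\log\kappa)$ by \eqref{Eq_Initial}. Otherwise $\sqrt\kappa+M_\kappa\ge K/2$ for large $\kappa$. Let $n'\ge n$ be the largest integer with $a^{n'}K\ge\sqrt{\log\kappa}$. By \eqref{Eq_Universal} and \eqref{Eq_Initial},
\[
d_n(h)\ge d_{n'}(h)\ge1-\frac{C}{a^{n'}K}-\frac{Ca^{n'}K}{\log\kappa}\ge1-\frac{C}{\sqrt{\log\kappa}} .
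\]
All these bounds are uniform in $h$, and the theorem follows.
\end{proof}

Fix $h$. For a real-analytic diffeomorphism, Theorem~\ref{Th_Cutoff} gives $\tmix\sim(2\nu)^{-1}\log\kappa$ if some iterate is an isometry, and $\tmix\sim\nu^{-1}\log\kappa$ otherwise. For a differential rotation with non-constant $\omega$, the set $F$ contains a circle. If it has box dimension $s$, then $s\in[1,2]$ and
\[
\tmix(h,\varepsilon)\sim\frac{s}{2\nu}\log\kappa .
\]
Every non-constant $C^1$ function $\omega$ gives $s=2$. Any $s\in[1,2)$ is obtained by taking for $\omega$ the distribution function of a non-atomic measure whose support is a Cantor subset of $[-1/2,1/2]$ of box dimension $s-1$.

\begin{Rq}
The motion affects the leading order only if the initial state is not too high. When $\|h\|_\infty$ is of order $\kappa$ or more, as it is for a typical sample from $\pi_\star$, the leading term in Theorem~\ref{Th_Cutoff} is the time $\nu^{-1}\log\|h\|_\infty$ needed for the initial peak to decay.
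\end{Rq}

\section{Cutoff profiles, fastest and slowest motions}
\label{Sec_Profiles}

From now on the initial state lies in $\mathcal H_\kappa=\{h\in\mathcal C:\|h\|_\infty\le\kappa^{1/3}\}$, which contains any fixed $h$ for large $\kappa$. For every $T$,
\begin{equation}
\label{Eq_Reduction}
\sup_{n\ge1}\ \sup_{h\in\mathcal H_\kappa}|d_n(h)-D_n|\to0 .
\end{equation}
Indeed, let $n_0$ be the first integer with $a^{n_0}\le\kappa^{-2/5}$. For $n\ge n_0$ we use \eqref{Eq_Initial}. For $n<n_0$ we use monotonicity, together with the fact that $D_{n_0}\to1$ by \eqref{Eq_Universal}. Combining \eqref{Eq_Universal} and \eqref{Eq_Reduction}, we obtain for every $T$ and every fixed $\varepsilon\in(0,1)$, uniformly on $\mathcal H_\kappa$,
\begin{equation}
\label{Eq_Range}
\tfrac12\log\kappa-O(1)\le\nu\,\tmix(h,\varepsilon)\le\log\kappa+\log\log\kappa+O(1).
\end{equation}
We show that both bounds are attained, beginning with the chain of \citet{KR}. Let $\Phi$ be the standard normal distribution function.

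\begin{Th}[Rigid rotation]
\label{Th_Rigid}
If $T$ is orthogonal, then
\[
\sup_{n\ge1}\ \sup_{h\in\mathcal H_\kappa}\bigg|d_n(h)-\bigg(2\Phi\bigg(a^n\sqrt{\frac{\pi\kappa}{2\sqrt3}}\bigg)-1\bigg)\bigg|\to0 .
\]
\end{Th}

\begin{proof}
Replace each storm $(u,\mu,j)$ by $(u,T^{-j}\mu,0)$. Then $Y_n$ is generated by a Poisson process of storms of age $0$ with intensity $s\,u^{-2}\dd u\,\lambda(\dd\mu)$, where $s=1-a^n$. We allow any $s>0$. Expectations refer to $s=1$, for which the field is $Z$.

\step{Step 1: an exact formula.}
Call a storm visible if it is strictly above all others at some point. Two distinct shapes agree at most on a circle, so the field is the maximum of its visible shapes. Conversely, these are exactly the functions $uf(\cdot;\mu)$ which agree with the field on some cap. The field and the finite set of visible storms thus determine each other, and we may compute total variation distances on the latter. Let $N$ be the number of visible storms and, for a field $z$, put
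\[
V(z)=\int\max_x\{f(x;\mu)/z(x)\}\,\lambda(\dd\mu).
\]
A set of $k$ storms with maximum $z$ is the visible set if and only if each member is visible within that set and no other storm exceeds $z$ anywhere. The second condition has probability $e^{-sV(z)}$. By the Mecke formula, the visible set has density $s^ke^{-sV(z)}/k!$ with respect to $\prod_{i\le k}u_i^{-2}\dd u_i\,\lambda(\dd\mu_i)$, on the $k$-tuples satisfying the first condition; compare \citet{DEM13}. Writing $V=V(Z)$, the likelihood ratio with respect to $s=1$ is $s^Ne^{(1-s)V}$. Hence
\begin{equation}
\label{Eq_Exact}
D_n=\E\big(1-(1-a^n)^Ne^{a^nV}\big)^+ .
\end{equation}
Changing $s$ amounts to multiplying all magnitudes by a constant, which does not affect $N$. Therefore $\E[e^{(1-s)V}\mid N]=s^{-N}$ for all $s>0$. In other words, given $N$, the variable $V$ is gamma distributed with shape $N$ and rate $1$. In particular,
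\begin{equation}
\label{Eq_NV}
\E(V-N)^2=\E N=\E V .
\end{equation}

\step{Step 2: a law of large numbers.}
We have $V=c_\kappa\int S\,\dd\lambda$, where
\[
S(\mu)=\max_x\{e^{-\kappa|x-\mu|^2/2}/Z(x)\}.
\]
By Lemma~\ref{Lem_W}(iii) with $n=\infty$, the supremum of $1/Z$ on $B(\mu,k\delta)$ has fourth moment at most $Ck^2$ for $k\ge1$. Summing over annuli gives $\E S(\mu)^4\le C$. It also shows that the maximum restricted to $|x-\mu|\ge R\delta$ tends to $0$ in $L^4$ as $R\to\infty$, uniformly in $\kappa$.

Let $\varphi$ be the standard normal density on $\R^2$, and let $(v_i,y_i)$ be a Poisson process on $(0,\infty)\times\R^2$ with intensity $v^{-2}\dd v\,\dd y$. The field $\bar Z(y)=\max_iv_i\varphi(y-y_i)$ is the storm model of \citet{Smith}. Fix $\mu$ and let $\psi:\{|y|<2\}\to\Sp\setminus\{-\mu\}$ be the inverse of the Lambert azimuthal projection centred at $\mu$. It preserves area, satisfies $|\psi(y)-\mu|=|y|$, and its derivative at $0$ is an isometry. We can thus generate $Z$ from the storms $(v_i/\kappa,\psi(\delta y_i))$ with $|y_i|<2/\delta$.

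At the point $\psi(\delta y)$, the $i$th shape converges to $v_i\varphi(y-y_i)$, locally uniformly in $y$, and is bounded by $v_i\exp(-(|y_i|-|y|)^2/2)$. On a bounded set of $y$, only finitely many of these bounds exceed a given positive level. So $Z(\psi(\delta\,\cdot))\to\bar Z$ locally uniformly, a.s. The limit is the same if we keep only the storms centred in a fixed cap around $\mu$, and storms centred in disjoint caps are independent. Together with the uniform truncation in $R$, this shows that, for $\mu\ne\mu'$, the pair $(S(\mu),S(\mu'))$ converges in law to two independent copies of $2\pi\sup(\varphi/\bar Z)$. The fourth moment bound and dominated convergence then give
\[
V/\kappa\to4\pi\rho\quad\text{in }L^2,\qquad\text{where }\rho=\E\sup(\varphi/\bar Z).
\]
By \eqref{Eq_NV}, $N/\kappa$ has the same limit.

\step{Step 3: the value of $\rho$.}
By the Mecke formula, $\rho$ is the mean number of visible storms of $\bar Z$ per unit area. The regions where they are maximal form a stationary tessellation by convex polygons, with three cells meeting at each vertex \citep[Section~3.3]{GKT}. The intensities of its dual are studied in that paper; we include a short computation. Exterior angles add up to $2\pi$ for each cell and to $\pi$ at each vertex, so the vertices have intensity $2\rho$.

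A vertex is a point $y$ where three shapes take a common value $z$ which no other shape exceeds. For fixed centres $y_1,y_2,y_3$, the map $(y,\log z)\mapsto(\log v_i)_{i\le3}$ defined by $v_i=z/\varphi(y-y_i)$ has Jacobian $|\det(y_2-y_1,y_3-y_1)|$. If $\xi_1,\xi_2,\xi_3$ are independent with density $\varphi$, the Mecke formula gives
\[
2\rho=\frac1{3!}\int_0^\infty z^{-4}e^{-1/z}\,\dd z\ \E|\det(\xi_2-\xi_1,\xi_3-\xi_1)|=\frac26\,\sqrt3\ \E|\det(\xi_1,\xi_2)|=\frac1{\sqrt3},
\]
because $\E|\det(\xi_1,\xi_2)|=\sqrt{\pi/2}\,\sqrt{2/\pi}=1$. Thus $N/\kappa\to2\pi/\sqrt3$ in probability.

\step{Step 4: conclusion.}
By \eqref{Eq_Reduction} and a subsequence argument, it suffices to find the limit of $D_n$ along sequences for which $a^n(2\pi\kappa/\sqrt3)^{1/2}\to b\in[0,\infty]$. If $b=\infty$, this limit is $1$ by \eqref{Eq_Universal}. If $b<\infty$, the central limit theorem for gamma variables shows that
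\[
N\log(1-a^n)+a^nV=a^n(V-N)-Na^{2n}/2+O(Na^{3n})
\]
converges in law to a normal variable with mean $-b^2/2$ and variance $b^2$. Then \eqref{Eq_Exact} yields $D_n\to2\Phi(b/2)-1$.
\end{proof}

We turn to smooth stirring. For an area-preserving $C^2$ diffeomorphism $T$, put
\[
\ell_n=\frac1{4\pi}\int\log\|DT^n\|\,\dd\lambda,\qquad L_n=\max_{\Sp}\|DT^n\|,\qquad\zeta=\lim_{n\to\infty}\frac{\log L_n}n .
\]
The two singular values of $DT^n$ have product $1$, so these quantities are non-negative and unchanged when $T$ is replaced by $T^{-1}$. The chain rule then shows that $(\ell_n)$ is subadditive and that $|\ell_j-\ell_n|\le|j-n|\ell_1$.

Let $H$ be the metric entropy of $T$ with respect to $\lambda/(4\pi)$. We use two classical facts; see \citet{Pesin} and \citet{BaP}. First, by Pesin's entropy formula, $\ell_n/n\to H$. Second, if $H>0$, the stable manifold theorem provides a Borel set $P$ of positive area and constants $r_0,\beta>0$ with the following property. From each $x\in P$ there starts an arc which leaves $B(x,r_0)$ and whose points $y$ satisfy
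\begin{equation}
\label{Eq_Stable}
|T^jy-T^jx|\le Ce^{-\beta j}|y-x|,\qquad j\ge0 .
\end{equation}

\begin{Th}[Smooth stirring]
\label{Th_Smooth}
Let $T$ be an area-preserving $C^2$ diffeomorphism with $F=\Sp$.
\begin{enumerate}
\item[(i)] If $\ell_n\to\infty$ as $n\to\infty$ and $\zeta<\nu/4$, then
\[
\sup_{n\ge1}\ \sup_{h\in\mathcal H_\kappa}\big|d_n(h)-\big(1-\exp(-2\kappa a^n\ell_n)\big)\big|\to0 .
\]
\item[(ii)] If $H>0$, then for all $a,\varepsilon\in(0,1)$, uniformly in $h\in\mathcal H_\kappa$,
\[
\nu\,\tmix(h,\varepsilon)=\log\kappa+\log\log\kappa+O(1).
\]
\end{enumerate}
\end{Th}

\begin{proof}
By \eqref{Eq_Reduction} it suffices to study $D_n$. By \eqref{Eq_Sandwich}, $D_n=1-\E e^{-\Lambda_n}$, where
\[
\Lambda_n=\Lambda_n(\Sp)=c_\kappa\sum_{j\ge n}w_j\int S_{n,j}\,\dd\lambda,\qquad
S_{n,j}(\mu)=\max_y\{e^{-\kappa|y-\mu|^2/2}W_n(T^{-j}y)\}.
\]
Steps 1 to 3 prove (i), and Step 4 proves (ii).

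\step{Step 1: linearisation.}
Choose $\zeta'>\zeta$ and $b>1/\nu$ with $4\zeta'b<1$, so that $L_j\le Ce^{\zeta'j}$. Let $J_j(x)$ be the $3\times3$ matrix obtained by composing $DT^{-j}(x)$ with the orthogonal projection onto the tangent plane at $x$. Then $J_j(x)=J_1(T^{-j+1}x)\cdots J_1(x)$, and $J_1$ is Lipschitz. Changing one factor at a time shows that $J_j$ has Lipschitz constant at most $C\sum_{k<j}L_{j-k-1}L_k^2\le Ce^{2\zeta'j}$. Let $\exp_\mu$ be the exponential map of $\Sp$ at $\mu$. Integrating along a geodesic, we get
\begin{equation}
\label{Eq_Linear}
|T^{-j}\exp_\mu(v)-T^{-j}\mu-J_j(\mu)v|\le Ce^{2\zeta'j}|v|^2\le\delta,
\end{equation}
where the last inequality holds for large $\kappa$, $j\le b\log\kappa$ and $|v|\le2\delta\log\kappa$.

\step{Step 2: the size of $S_{n,j}(\mu)$.}
Fix $\eta\in(0,1/2]$. Let $n_\eta\le n\le j\le b\log\kappa$, and write $S=S_{n,j}(\mu)$ and $\sigma=\|DT^{-j}(\mu)\|\ge1$. We claim that, for large $\kappa$,
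\begin{equation}
\label{Eq_S}
\E|S-\log\sigma|\le10\eta\log\sigma+C_\eta .
\end{equation}

For $1\le k\le\log\kappa$, \eqref{Eq_Linear} shows that $T^{-j}B(\mu,k\delta)$ lies within distance $3k\delta$ of a segment of length $4k\sigma\delta$. It is thus covered by $Ck^3\sigma$ sets of diameter at most $\delta$. For $k>\log\kappa$, the whole sphere is covered by $C\kappa\le Ce^k$ such sets. So $Ce^k\sigma$ sets suffice for every $k$. Splitting $\Sp$ into annuli around $\mu$ and applying Lemma~\ref{Lem_W}(iii), we obtain for $t\ge1$
\[
\Prob(S>t)\le C_\eta\sigma\sum_{k\ge1}e^k\exp\big(-(1-\eta)te^{(k-1)^2/2}\big)\le C_\eta\sigma e^{-(1-\eta)t}.
\]
Integration gives $\E S\le(1+2\eta)\log\sigma+C_\eta$.

Now consider the geodesic arc of length $\eta\delta$ starting at $\mu$ in the direction most expanded by $DT^{-j}(\mu)$. On this arc, $e^{-\kappa|y-\mu|^2/2}\ge1-\eta$. By \eqref{Eq_Linear}, its image under $T^{-j}$ has diameter at least $(\eta\sigma-1)\delta$. If $\sigma$ exceeds a constant depending on $\eta$, this diameter is at least $\sigma^{1-\eta}\delta$, and Lemma~\ref{Lem_W}(iv) gives $\Prob(S\ge(1-\eta)^3\log\sigma)\ge1-\eta$. Hence $\E(\log\sigma-S)^+\le4\eta\log\sigma+C_\eta$ for all values of $\sigma$. The identity $|x|=x+2(-x)^+$ now yields \eqref{Eq_S}.

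\step{Step 3: summation over ages.}
Put $m_n=2\kappa a^n\ell_n$. For $j>b\log\kappa$, the left-hand side of \eqref{Eq_S} is at most $Cj$, by Lemma~\ref{Lem_W}(ii). These ages are negligible, because $b\nu>1$ implies $c_\kappa\sum_{j>b\log\kappa}jw_j\to0$. We also have
\[
\int\log\|DT^{-j}\|\,\dd\lambda=4\pi\ell_j,\qquad\sum_{j\ge n}w_j|\ell_j-\ell_n|\le Ca^n,\qquad4\pi c_\kappa\sim2\kappa .
\]
Integrating \eqref{Eq_S} over $\mu$ and summing over $j$, we obtain, for large $\kappa$ and uniformly in $n\ge n_\eta$,
\[
\E|\Lambda_n-m_n|\le11\eta m_n+C_\eta\kappa a^n+o(1).
\]
As $\ell_n\to\infty$, the right-hand side is at most $12\eta m_n+o(1)$ for all $n$ larger than some $n'_\eta$. By convexity, $|e^{-x}-e^{-m}|\le|x-m|\min\{1,1/m\}$ for $x\ge0$ and $m>0$. Therefore
\[
\sup_{n>n'_\eta}|D_n-(1-e^{-m_n})|\le12\eta+o(1).
\]
For each of the finitely many remaining $n$, we have $D_n\to1$ by \eqref{Eq_Universal}. We also have $m_n\to\infty$, since $\ell_n=0$ would force $\ell_{kn}=0$ for all $k$. As $\eta$ is arbitrary, (i) is proved.

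\step{Step 4: positive entropy.}
Fix $0<\alpha<\min\{1/2,\beta/(2\nu)\}$, and let $j\ge n\ge(2\nu)^{-1}\log\kappa$ and $x\in P$. For large $\kappa$, let $A$ be the arc in \eqref{Eq_Stable}, stopped when it first reaches distance $\kappa^\alpha\delta$ from $x$. Then $T^jA\subset B(T^jx,\delta)$, so that $S_{n,j}(T^jx)\ge e^{-1/2}\sup_AW_n$. By Lemma~\ref{Lem_W}(iv), the event $\{S_{n,j}(T^jx)\ge(\alpha/4)\log\kappa\}$ has probability $1-o(1)$, uniformly in $n$, $j$ and $x$.

Give the pairs $(j,x)$, with $j\ge n$ and $x\in P$, the measure $w_j\lambda(\dd x)$, of total mass $a^n\lambda(P)$. By Markov's inequality, with probability $1-o(1)$ the above event holds for at least half of this mass. Since $T$ preserves $\lambda$, we then have $\Lambda_n\ge ca^n\kappa\log\kappa$. Thus, uniformly in $n\ge(2\nu)^{-1}\log\kappa$,
\[
D_n\ge1-\exp(-ca^n\kappa\log\kappa)-o(1).
\]
This gives the lower bound in (ii). The upper bound is contained in \eqref{Eq_Range}.
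\end{proof}

Consider a differential rotation such that $\omega$ is $C^2$ and $\omega'\ne0$ almost everywhere, for instance $\omega(z)=\theta_0+\theta_1z^2$ with $\theta_1\ne0$. Then $F=\Sp$. In the east and north directions, $DT^n(x)$ is a shear matrix with off-diagonal entry $n(1-x_3^2)\omega'(x_3)$. Hence $\zeta=0$ and, by bounded convergence, $\ell_n\sim\log n$. Theorem~\ref{Th_Smooth}(i) applies for every $a$. The transition takes place at times of order $\log\kappa$, so that, uniformly in $n\ge1$ and $h\in\mathcal H_\kappa$,
\[
d_n(h)=1-\exp(-2a^n\kappa\log\log\kappa)+o(1).
\]
This gives the third line of the table in the introduction. The profile does not depend on $\omega$. An arbitrarily weak fixed shear of this kind doubles the mixing time to leading order, and replaces the Gaussian profile by a Gumbel one.

\begin{Rq}
A real-analytic diffeomorphism with $H>0$ has no isometric iterate, so the assumption $F=\Sp$ is automatic. Such area-preserving maps of the sphere exist; see \citet{Berger}. They attain the upper bound in \eqref{Eq_Range}. If moreover $a<e^{-4\zeta}$, part (i) applies with $\ell_n\sim Hn$. The entropy then appears in the profile, which is $1-\exp(-2H\kappa na^n)+o(1)$.
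\end{Rq}

\section{Conclusion}
\label{Sec_Conclusion}

The motion of the sphere plays no role in the proof of geometric ergodicity by \citet{KR}. For small storms and a fixed initial state, it nevertheless changes the mixing time by a factor of up to two. Up to a bounded number of steps, rigid rotations are the fastest area-preserving motions and real-analytic diffeomorphisms with positive entropy are the slowest. Differential rotations produce all intermediate factors, through the dimension of their fault set.

Several questions remain. We have not proved cutoff for every area-preserving homeomorphism, and we do not know whether the $\log\log\kappa$ term in Theorem~\ref{Th_Cutoff} can always be replaced by a bounded one after a suitable recentring. The profile for chaotic maps with $\zeta\ge\nu/4$ is also open. In that regime a storm may fold before it fades, and the linearisation \eqref{Eq_Linear} is no longer available.

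\begin{thebibliography}{99}

\bibitem[Barreira and Pesin(2007)]{BaP}
Barreira, L. and Pesin, Ya. (2007). \emph{Nonuniform Hyperbolicity}. Cambridge University Press.

\bibitem[Barrera et~al.(2006)]{BLY}
Barrera, J., Lachaud, B. and Ycart, B. (2006). Cut-off for $n$-tuples of exponentially converging processes. \emph{Stochastic Process. Appl.}, 116:1433--1446.

\bibitem[Ben-Hamou and Peres(2021)]{BP}
Ben-Hamou, A. and Peres, Y. (2021). Cutoff for permuted Markov chains. arXiv:2104.03568.

\bibitem[Berger(2023)]{Berger}
Berger, P. (2023). Coexistence of chaotic and elliptic behaviors among analytic, symplectic diffeomorphisms of any surface. \emph{J. \'Ec. polytech. Math.}, 10:525--547.

\bibitem[Chatterjee and Diaconis(2020)]{ChD}
Chatterjee, S. and Diaconis, P. (2020). Speeding up Markov chains with deterministic jumps. \emph{Probab. Theory Related Fields}, 178. arXiv:2004.11491.

\bibitem[Costac\`eque and Decreusefond(2025)]{CD}
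Costac\`eque, B. and Decreusefond, L. (2025). Functional analysis of multivariate max-stable distributions. arXiv:2509.02200.

\bibitem[Dombry and Eyi-Minko(2012)]{DEM12}
Dombry, C. and Eyi-Minko, F. (2012). Strong mixing properties of max-infinitely divisible random fields. \emph{Stochastic Process. Appl.}, 122. arXiv:1201.4645.

\bibitem[Dombry and Eyi-Minko(2013)]{DEM13}
Dombry, C. and Eyi-Minko, F. (2013). Regular conditional distributions of continuous max-infinitely divisible random fields. \emph{Electron. J. Probab.}, 18:1--21.

\bibitem[Dombry and Eyi-Minko(2014)]{DEM14}
Dombry, C. and Eyi-Minko, F. (2014). Stationary max-stable processes with the Markov property. \emph{Stochastic Process. Appl.}, 124. arXiv:1302.3041.

\bibitem[Dombry and Kabluchko(2018)]{DK}
Dombry, C. and Kabluchko, Z. (2018). Random tessellations associated with max-stable random fields. \emph{Bernoulli}, 24. arXiv:1410.2584.

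\bibitem[Embrechts et~al.(2016)]{EKR}
Embrechts, P., Koch, E. and Robert, C. (2016). Space-time max-stable models with spectral separability. \emph{Adv. in Appl. Probab.}, 48(A). arXiv:1507.07750.

\bibitem[Gusakova et~al.(2022)]{GKT}
Gusakova, A., Kabluchko, Z. and Th\"ale, C. (2022). The $\beta$-Delaunay tessellation II: the Gaussian limit tessellation. \emph{Electron. J. Probab.}, 27. arXiv:2101.11316.

\bibitem[Iyer et~al.(2023)]{ILN}
Iyer, G., Lu, E. and Nolen, J. (2023). Using Bernoulli maps to accelerate mixing of a random walk on the torus. arXiv:2303.03528.

\bibitem[Koch and Robert(2019)]{KR}
Koch, E. and Robert, C.~Y. (2019). Geometric ergodicity for some space-time max-stable Markov chains. \emph{Statist. Probab. Lett.}, 145:43--49. arXiv:1712.04883.

\bibitem[Last and Penrose(2017)]{LP}
Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

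\bibitem[M{\o}ller and Zuyev(1996)]{MZ}
M{\o}ller, J. and Zuyev, S. (1996). Gamma-type results and other related properties of Poisson processes. \emph{Adv. in Appl. Probab.}, 28:662--673.

\bibitem[Pesin(1977)]{Pesin}
Pesin, Ya.~B. (1977). Characteristic Lyapunov exponents and smooth ergodic theory. \emph{Russian Math. Surveys}, 32(4):55--114.

\bibitem[Smith(1990)]{Smith}
Smith, R.~L. (1990). Max-stable processes and spatial extremes. Unpublished manuscript, University of Surrey.

\end{thebibliography}

\end{document}
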